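# Constant-Gap Beam Selection for Lens Antenna Arrays without Angular Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A lens antenna array focuses one propagation path on a few beams, and multipath channels are usually analyzed by treating their paths as orthogonal. This treatment fails when several paths share a beamwidth. In this paper, we ask how much capacity beam selection can lose when the $L$ path directions are arbitrary. We first prove a leakage bound for the whole span of $L$ steering vectors, which needs no angular separation. Then, for a linear array with $S\ge L$ radio-frequency (RF) chains, we show that the worst-case loss relative to the fully digital system is $\Theta(L^2/S)$ once the array has at least $4S$ antennas. The upper bound holds for every array size, all path gains, and every signal-to-noise ratio (SNR). In particular, one RF chain per path loses less than 10 bits per path, although the nearest beams can lose order $L^2$ bits in total. Finally, we show that planar arrays admit no such constant gap: their worst-case loss is $L\ln(L^2/S)+O(L)$ nats for $L\le S\le L^2$.

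**Index Terms**—Massive MIMO, lens antenna array, beam selection, power leakage, constant gap.

## I. Introduction

A lens antenna array reduces the number of RF chains in millimeter-wave massive MIMO. The lens applies a spatial discrete Fourier transform (DFT), and only a few of its outputs, called beams, are sampled [1]–[3]. Several efficient rules for selecting these beams are available [3]–[5].

Gao *et al.* [1] base their support detection scheme on two properties of this architecture. Their Lemma 1 states that different paths become orthogonal as the number of antennas $N$ grows. Their Lemma 2 bounds the power of one path that falls outside a window of $V$ beams, which is about 5% for $V=8$. Together, these properties suggest that a fixed number of beams per path is enough.

However, the first property fixes the directions before the array grows. On a given array, many paths may lie within one beamwidth. Their windows then coincide, and the information that distinguishes them may lie in the discarded beams. This leads to our question: *does a fixed number of beams per path still preserve the capacity when the paths are not resolved?*

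To our knowledge, existing results do not answer it. The guarantees for path division multiplexing [6] and fixed beamspace windows [7] rely on separated paths, while [8] collects leaked power with additional hardware. Antenna selection theory [9], [10] covers arbitrary channels, but its guarantee for $S$ RF chains is a loss of about $L\ln(N/S)$, which is unbounded in $N$.

The closest mathematical results concern exponential sums with arbitrary frequencies [11]–[13]. In particular, Cai *et al.* [13] approximate each sum of $L$ sinusoids, with relative squared error $\epsilon$, by a signal of total bandwidth $L^2/\epsilon$ up to logarithmic factors. They also observe that order $L^2$ Fourier coefficients can be necessary. Capacity, however, depends on all $L$ dimensions of the channel, and these single-signal bounds give no information when $S$ is proportional to $L$.

This paper makes three contributions.

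1) We prove that, for any $L$ directions, some $S$ beams leave a leakage of at most $30L^2/S$, *summed over an orthonormal basis* of the span of the steering vectors. Thus all $L$ dimensions together leak no more, in order, than one worst-case signal, and no logarithmic factor appears.

2) We prove that the worst-case capacity loss of a linear array is $\Theta(L^2/S)$. Hence $V$ beams per path lose $O(1/V)$ bits per path, for every geometry.

3) We determine the worst-case loss of a planar array to within $O(L)$ for $L\le S\le L^2$. A bounded loss per path requires order $L^2$ RF chains in this case.

Section II gives the system model. Section III presents the selection scheme and its analysis, Section IV compares it with nearest-beam selection, and Section V concludes. The two longer proofs are in the appendices.

*Notation*: Boldface letters denote vectors and matrices, $(\cdot)^H$ is the conjugate transpose, $\otimes$ is the Kronecker product, and $j=\sqrt{-1}$. The matrix $\mathbf E_{\mathcal B}$ consists of the rows of $\mathbf E$ indexed by $\mathcal B$. Directions belong to the circle $\mathbb R/\mathbb Z$, with distance $\mathrm d(\cdot,\cdot)$. Rates are in nats unless stated otherwise.

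## II. System Model

### A. Lens antenna array with arbitrary directions

We use the narrowband model of [1]. The steering vector of an $N$-element uniform linear array is
$$\mathbf a(\psi)=N^{-1/2}\,[e^{-j2\pi\psi m}]_{m=0}^{N-1}.$$
The lens is the unitary matrix $\mathbf U$ with rows $\mathbf a(\bar\psi_n)^H$, where $\bar\psi_n=n/N$ and $n\in\mathbb Z_N$. The centered indexing of [1] differs only by phase factors and a common shift of the directions.

Let $\psi_1,\dots,\psi_L$, with $L\le N$, be the distinct path directions of all $K$ users. The beamspace channel is
$$\tilde{\mathbf H}=\mathbf U\mathbf A\mathbf\Gamma,\qquad \mathbf A=[\mathbf a(\psi_1),\dots,\mathbf a(\psi_L)],$$
where the $L\times K$ matrix $\mathbf\Gamma$ contains arbitrary path gains. If the base station samples the beams in $\mathcal B$, the uplink sum capacity at SNR $\rho$ is
$$C(\mathcal B)=\ln\det\big(\mathbf I_K+\rho\tilde{\mathbf H}_{\mathcal B}^H\tilde{\mathbf H}_{\mathcal B}\big).$$
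Sampling all beams gives the fully digital capacity $C_{\rm FD}$.

### B. Capacity loss and total leakage

Let the $L$ columns of $\mathbf E$ be an orthonormal basis of the range of $\mathbf{UA}$, and define
$$\mathbf G_{\mathcal B}=\mathbf E_{\mathcal B}^H\mathbf E_{\mathcal B},\qquad \Delta(\mathcal B)=-\ln\det\mathbf G_{\mathcal B},\qquad \Delta_S=\min_{|\mathcal B|\le S}\Delta(\mathcal B).$$
These quantities depend on the directions but not on the gains. The following lemma is familiar from antenna selection [9].

**Lemma 1.** *For all $\mathbf\Gamma$ and $\rho$, we have $C_{\rm FD}-C(\mathcal B)\le\Delta(\mathcal B)$. If $\mathbf\Gamma$ has rank $L$, as for $L$ line-of-sight users, the difference tends to $\Delta(\mathcal B)$ as $\rho\to\infty$.*

*Proof:* Write $\tilde{\mathbf H}=\mathbf{EX}$ and $\mathbf R=\mathbf{XX}^H$, so that $C(\mathcal B)=\ln\det(\mathbf I+\rho\mathbf G_{\mathcal B}\mathbf R)$. The bound is trivial if $\mathbf G_{\mathcal B}$ is singular. Otherwise $\mathbf G_{\mathcal B}^{-1}\succeq\mathbf I$, and
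$$\det(\mathbf I+\rho\mathbf G_{\mathcal B}\mathbf R)=\det\mathbf G_{\mathcal B}\,\det(\mathbf G_{\mathcal B}^{-1}+\rho\mathbf R)\ge\det\mathbf G_{\mathcal B}\,\det(\mathbf I+\rho\mathbf R).$$
If $\mathbf\Gamma$ has rank $L$, then $\mathbf R$ is invertible and $\det(\mathbf I+\rho\mathbf G_{\mathcal B}\mathbf R)/\det(\mathbf I+\rho\mathbf R)\to\det\mathbf G_{\mathcal B}$. ∎

Since $\mathbf\Gamma$ can absorb any power allocation, the same bound holds for the downlink sum capacity by duality [14].

Let $p_n$ be the squared norm of the $n$th row of $\mathbf E$, which we call the *weight* of beam $n$. The weights sum to $L$. Sort them as $p_{(1)}\ge p_{(2)}\ge\cdots$, and define the total leakage
$$T(s)=\sum_{i>s}p_{(i)},\qquad s>0.$$
For $L=1$, this is the leaked power in [1, Lemma 2]. Applying $-\ln x\ge1-x$ to the eigenvalues of $\mathbf G_{\mathcal B}$ gives
$$\Delta_S\ge T(S).\tag{1}$$

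## III. Beam Selection without Angular Separation

In this section, we first bound the total leakage and convert that bound into a selection scheme. We then analyze linear and planar arrays.

### A. Total leakage of $L$ paths

To cover both array types, we attach a vector $\mathbf v_l\in\mathbb C^M$ to each path. The linear array is the case $M=1$.

**Theorem 1.** *Suppose that the vectors $\mathbf U\mathbf a(\psi_l)\otimes\mathbf v_l$, $1\le l\le L$, are linearly independent, and let the columns of $\mathbf E$ be an orthonormal basis of their span. Let $p_n$ be the squared Frobenius norm of the $n$th block of $M$ rows of $\mathbf E$, and define $T$ from these weights. Then*
$$T(s)\le\frac{7L^2}{s-18L}\quad\text{for }s\ge30L,\qquad\qquad T(s)\le\frac{30L^2}{s}\quad\text{for all }s>0.\tag{2}$$

*Proof:* See Appendix A. ∎

For a linear array, Theorem 1 shows that $VL$ beams carry at least a fraction $1-30/V$ of the total weight. Up to the constant, this extends [1, Lemma 2] to arbitrary multipath without any orthogonality. It also shows that one set of $S$ beams captures a fraction $1-30L^2/S$ of the power of *every* channel with the given directions.

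### B. Selection scheme

Small leakage per path does not by itself control $\Delta(\mathcal B)$, because $\mathbf G_{\mathcal B}$ may have a few extremely small eigenvalues. We therefore supplement the strongest beams with a sparse random set of weak beams.

By the Cauchy–Binet formula, $|\det\mathbf E_{\mathcal D}|^2$ is a probability distribution on the sets $\mathcal D$ of $L$ beams, and
$$\Pr\{\mathcal D\subset\mathcal B\}=\det\mathbf G_{\mathcal B},\qquad \Pr\{n\in\mathcal D\}=p_n.\tag{3}$$
The second identity follows from the first by omitting only beam $n$. This is the usual determinantal distribution [15]. Combining it with an independent sample is in the spirit of proportional volume sampling [16].

> **Algorithm 1: Beam selection.**
>
> **Input:** $\mathbf E$, the number of RF chains $S$, and integers $s_0\ge0$, $m\ge1$.
>
> 1. Give the beam with the $i$th largest weight the probability $q_{(i)}=1$ if $i\le s_0+m$, and $q_{(i)}=m^2/(i-s_0)^2$ otherwise.
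> 2. Form $\mathcal Q$ by including each beam $n$ independently with probability $q_n$.
> 3. Draw $\mathcal D$ as in (3), independently of $\mathcal Q$, and set $\mathcal B=\mathcal D\cup\mathcal Q$.
> 4. While $|\mathcal B|>S$, delete the beam whose removal leaves the largest $\det\mathbf G_{\mathcal B}$.
>
> **Output:** $\mathcal B$.

Lemma 2 analyzes steps 1–3, and Lemma 3 is the standard decremental bound for step 4. Both hold for any $\mathbf E$ with $L$ orthonormal columns.

**Lemma 2.** *With positive probability, the set in step 3 satisfies*
$$|\mathcal B|\le L+s_0+3m,\qquad \Delta(\mathcal B)\le4\int_m^\infty T(s_0+x)\,\frac{dx}{x}.$$

*Proof:* For fixed sets $\mathcal D_0\subset\mathcal B_0$, independence gives
$$\Pr\{\mathcal D_0\cup\mathcal Q=\mathcal B_0\}\prod_{n\in\mathcal D_0}q_n=\Pr\{\mathcal Q=\mathcal B_0\}.$$
Together with (3), this yields
$$\mathbb E\Big[e^{\Delta(\mathcal B)}\prod_{n\in\mathcal D}q_n\Big]=\sum_{\mathcal B_0:\,\det\mathbf G_{\mathcal B_0}>0}\Pr\{\mathcal Q=\mathcal B_0\}\le1.$$
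By Jensen's inequality,
$$\mathbb E\,\Delta(\mathcal B)\le\sum_np_n\ln\frac1{q_n}=2\int_m^\infty T(s_0+x)\,\frac{dx}{x}.$$
The expected number of beams of $\mathcal Q$ outside the strongest $s_0+m$ is at most $\sum_{k>m}m^2/k^2\le m$. A nonnegative random variable exceeds twice its mean with probability less than $1/2$. Hence both claimed bounds hold together with positive probability. ∎

**Lemma 3.** *For $L\le S\le S'$, we have $\Delta_S\le\Delta_{S'}+L\ln(eS'/S)$.*

*Proof:* If $|\mathcal B|=k>L$, then (3) gives $\sum_{n\in\mathcal B}\det\mathbf G_{\mathcal B\setminus\{n\}}=(k-L)\det\mathbf G_{\mathcal B}$. The best deletion therefore retains a factor of at least $(k-L)/k$. Starting from at most $S'$ beams, the product of these factors is at least $\binom SL/\binom{S'}L\ge(S/(eS'))^L$. ∎

### C. Performance analysis for linear arrays

**Theorem 2.** *For a linear array, any $L$ distinct directions, and any $S\ge L$,*
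$$\Delta_S\le\min\Big\{6.7L,\ \frac{206L^2}{S}\Big\}.$$
*Conversely, if $N\ge4S$, there are $L$ directions for which*
$$\Delta_S\ge T(S)\ge\frac{L^2}{2\pi^2S}.$$

*Proof:* For $x\ge12L$, Theorem 1 gives $T(18L+x)\le7L^2/x$. Lemma 2 with $s_0=18L$ then gives
$$\Delta_{19L+3m}\le28L^2/m\qquad\text{for every integer }m\ge12L.$$
If $S\ge103L$, take $m=\lfloor(S-19L)/3\rfloor\ge S/4$. Then $\Delta_S\le112L^2/S$, which implies both upper bounds.

If $S<103L$, take $m=28L$ and apply Lemma 3. With $y=103L/S\in(1,103]$, we obtain $\Delta_S\le L(2+\ln y)$. This is at most $2Ly=206L^2/S$, and also at most $L(2+\ln103)<6.7L$.

For the converse, let $k=\lceil S/L\rceil\le2S/L$, so that $2kL\le N$, and take $\psi_l=(2kl+\frac12)/N$. The steering vectors are orthonormal, so we may take $\mathbf E=\mathbf{UA}$. Each direction has $2k$ beams within distance $k/N$, and these $L$ groups are disjoint. A beam in the $l$th group has
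$$p_n\ge\frac{1}{N^2\sin^2\pi(\bar\psi_n-\psi_l)}\ge\frac1{\pi^2k^2}.$$
Any set of $S$ beams omits at least $kL$ of these beams. Thus $T(S)\ge L/(\pi^2k)\ge L^2/(2\pi^2S)$, and (1) completes the proof. ∎

The converse uses exactly orthogonal paths. Therefore, no clustering of the directions can make the optimal loss larger than that of orthogonal paths by more than a constant factor.

### D. Performance analysis for planar arrays

An $N\times N$ planar array has steering vectors $\mathbf a(\psi)\otimes\mathbf a(\phi)$ and lens $\mathbf U\otimes\mathbf U$. Any $L\le N$ distinct directions give independent steering vectors, since a product of $L-1$ linear factors separates each direction from the others. The definitions of Section II and Lemma 1 apply unchanged to the $N^2$ beams.

**Theorem 3.** *Let $L\le N$ and $L\le S\le L^2$. For the planar array and any $L$ distinct directions,*
$$\Delta_S\le L\ln\frac{L^2}{S}+19L.$$
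*Conversely, there are $L$ directions within one beamwidth for which*
$$\Delta_S\ge L\ln\frac{L^2}{S}-13L.$$

*Proof:* Apply Theorem 1 with $\mathbf v_l=\mathbf U\mathbf a(\phi_l)$ and $s=\sqrt x$. It gives at most $\sqrt x$ rows of the beam grid, outside which the weight is at most $30L^2/\sqrt x$. The same holds for columns. These rows and columns intersect in at most $x$ beams, so the planar weights satisfy
$$T(x)\le60L^2/\sqrt x.$$
Lemma 2 with $s_0=0$ and $m=3600L^2$ gives $\Delta_{S'}\le8L$ for $S'=10801L^2$. Lemma 3 now proves the upper bound, since $9+\ln10801<19$. The converse is proved in Appendix B. ∎

With any fixed number of RF chains per path, a planar array can thus lose $\ln L-O(1)$ nats per path. The loss is nevertheless bounded independently of $N$.

### E. Complexity analysis

Computing $\mathbf E$ and its weights takes $O(NL^2)$ operations for a linear array and $O(N^2L^2)$ for a planar array. The draw in step 3 [15] and the deletions in step 4 also take polynomially many operations.

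In the proof of Lemma 2, we may replace twice the mean by four times the mean. With probability at least $1/2$, a single draw then has at most $L+s_0+5m$ beams and at most twice the stated loss. Hence Algorithm 1 attains both upper bounds in randomized polynomial time, with larger absolute constants.

## IV. Comparison with Nearest-Beam Selection

For a cluster of paths, the obvious choice is a contiguous window around the cluster. A closed-form calculation shows that this choice does not achieve Theorem 2.

**Lemma 4.** *Let $L$ be even, let $\psi_l=(\frac12+x_l)/N$ with distinct $x_l$, and let $\mathcal B_0=\{1-L/2,\dots,L/2\}$. If first $N\to\infty$ and then all $x_l\to0$, the limit of $\Delta(\mathcal B_0)$ is*
$$L^2\ln(\pi e/8)+O(L\ln L).$$

*Proof:* Put $d_n=n-\frac12$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. As $N\to\infty$,
$$\det\mathbf G_{\mathcal B_0}=\frac{|\det(\mathbf{UA})_{\mathcal B_0}|^2}{\det\mathbf A^H\mathbf A}\longrightarrow\frac{\det[\operatorname{sinc}(d_n-x_l)]^2}{\det[\operatorname{sinc}(x_i-x_l)]}.$$
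Let $v=\prod_{i<l}(x_i-x_l)^2$. By Cauchy's determinant formula, as $x_l\to0$ the numerator is asymptotic to
$$v\,\pi^{-2L}\prod_{k=0}^{L-1}k!^2\prod_{n\in\mathcal B_0}|d_n|^{-2L}.$$
The denominator is the Gram determinant of the functions $e^{j2\pi x_lt}$ on $[0,1]$. By divided differences and the Hilbert determinant, it is asymptotic to
$$v\prod_{k=0}^{L-1}\frac{(2\pi)^{2k}}{k!^2}\cdot\frac{k!^4}{(2k)!\,(2k+1)!}.$$
The limit of $\det\mathbf G_{\mathcal B_0}$ is therefore
$$\pi^{-2L}\prod_{n\in\mathcal B_0}|d_n|^{-2L}\prod_{k=0}^{L-1}\frac{(2k)!\,(2k+1)!}{(2\pi)^{2k}}.$$
By Stirling's formula, its logarithm is, up to $O(L\ln L)$,
$$-2L^2\ln\frac{L}{2e}+2L^2\ln\frac{2L}{e}-L^2-L^2\ln2\pi=-L^2\ln\frac{\pi e}{8}.\qquad∎$$

Since $\ln(\pi e/8)\approx0.065>0$, the $L$ nearest beams lose order $L^2$, whereas the best $L$ beams lose at most $6.7L$. For a large cluster, it is necessary to select beams outside this window.

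These results are worst-case scaling laws for known directions, and their constants are not sharp. For $S=L$, the bound $6.7L$ is smaller than the classical $L\ln(eN/L)$ only when $N/L$ exceeds about 300. In addition, the clustered channels of Lemma 4 and Theorem 3 are ill-conditioned, so their losses are approached only at very high SNR.

## V. Conclusions

We have determined how the capacity loss of beam selection scales when paths need not be resolved. For linear arrays, the worst-case loss is $\Theta(L^2/S)$, so a fixed number of beams per path gives a constant gap per path for every geometry and SNR. For planar arrays, the worst-case loss is $L\ln(L^2/S)+O(L)$ for $L\le S\le L^2$, and a constant gap per path requires quadratically many RF chains.

The best constant for linear arrays remains open. Widely spaced paths midway between beams have $\max_np_n\to4/\pi^2$ as $N\to\infty$. By Hadamard's inequality and Theorem 2, the constant for $S=L$ therefore lies between 1.3 and 9.7 bits per path.

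## Appendix A: Proof of Theorem 1

For each beam far from the paths, we construct a filter with unit gain at that beam and a notch at every path. The filter replaces the channel space by a space of decaying sequences, for which the weights can be computed.

Rational orthonormal systems and first-order notch filters are used for exponential sums in [11], [12], with one damping parameter common to all frequencies. Here, each notch is tuned to the beam under consideration, and its width adapts to the local density of paths.

Let $z_n=e^{j2\pi n/N}$. For a vector function $\mathbf y$ on the unit circle, let $\|\mathbf y\|^2$ be the mean of $\|\mathbf y(z)\|_2^2$. The first lemma belongs to the theory of model spaces with bounded phase derivative (cf. [17]), and the multiplier in its proof is Babenko's [18].

**Lemma 5.** *Let $w_1,\dots,w_L$ be distinct points of the open unit disc, and let $\mathcal Y$ be the span of $\mathbf u_l/(1-w_lz)$, where all $\mathbf u_l\ne\mathbf 0$. For $|z|=1$, put*
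$$\tau(z)=\sum_{l=1}^L\frac{1-|w_l|^2}{|1-w_lz|^2}.$$
*(i) Every orthonormal basis $\{\mathbf y_i\}$ of $\mathcal Y$ satisfies $\sum_i\|\mathbf y_i(z)\|_2^2=\tau(z)$.*

*(ii) If $\tau\le\theta N$ on the circle, with $\theta<1$, then every $\mathbf y\in\mathcal Y$ satisfies*
$$\|\mathbf y\|^2\le\frac{1+\theta}{1-\theta}\cdot\frac1N\sum_{n}\|\mathbf y(z_n)\|_2^2.$$

*Proof:* The backward shift $\mathsf Z\mathbf y=(\mathbf y-\mathbf y(0))/z$ acts on $\mathcal Y$ with eigenvalues $w_1,\dots,w_L$. For fixed $|\zeta|=1$, we have
$$\mathbf y(\zeta)=[(I-\zeta\mathsf Z)^{-1}\mathbf y](0),\qquad \|\mathbf y(0)\|_2^2=\|\mathbf y\|^2-\|\mathsf Z\mathbf y\|^2.$$
Hence, with adjoints taken in $\mathcal Y$,
$$\sum_i\|\mathbf y_i(\zeta)\|_2^2=\operatorname{tr}\big[(I-\bar\zeta\mathsf Z^*)^{-1}(I-\mathsf Z^*\mathsf Z)(I-\zeta\mathsf Z)^{-1}\big]=\operatorname{Re}\operatorname{tr}\big[(I+\zeta\mathsf Z)(I-\zeta\mathsf Z)^{-1}\big]=\tau(\zeta).$$
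This proves (i).

For (ii), let
$$\Theta(z)=\prod_l\frac{z-\bar w_l}{1-w_lz}=\sum_{t\ge0}\Theta_tz^t,\qquad g(z)=\sum_{t\ge0}\frac{t\,\Theta_t}{N+|t-N|}\,z^t.$$
On the circle, $|\Theta|=1$ and $|\Theta'|=\tau$. Since $(N+|k|)^{-1}=\int_0^1r^{N-1}r^{|k|}\,dr$, the function $z^{-N}g$ is a positive combination of Poisson means of $z^{1-N}\Theta'$, with total mass $1/N$. Thus $|g|\le\theta$. Moreover, $\Theta-g$ is a polynomial of degree less than $N$.

For $\mathbf y\in\mathcal Y$, the function $\mathbf y/\Theta$ is analytic on $|z|\ge1$ and vanishes at infinity, so its Fourier series contains only negative powers. The coefficients of $\mathbf y$ and $g\mathbf y/\Theta$ therefore agree in all degrees $t\ge N$. This gives
$$\|\mathsf Z^N\mathbf y\|\le\theta\|\mathbf y\|.$$

Now write $\mathbf y=\mathbf x-\mathsf Z^N\mathbf x$ with $\mathbf x\in\mathcal Y$, which is possible since $\theta<1$. Let $\mathbf x_0=\mathbf x-z^N\mathsf Z^N\mathbf x$ be the part of $\mathbf x$ of degree less than $N$. As $z_n^N=1$, we have $\mathbf y(z_n)=\mathbf x_0(z_n)$. The discrete Parseval identity gives
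$$\frac1N\sum_n\|\mathbf y(z_n)\|_2^2=\|\mathbf x\|^2-\|\mathsf Z^N\mathbf x\|^2\ge\frac{1-\theta}{1+\theta}\big(\|\mathbf x\|+\|\mathsf Z^N\mathbf x\|\big)^2\ge\frac{1-\theta}{1+\theta}\|\mathbf y\|^2.\qquad∎$$

For a width $0<b\le1$, define
$$P_b(\psi)=\frac{b}{\sin^2\pi\psi+b^2\cos^2\pi\psi}.$$
This is the Poisson kernel of radius $(1-b)/(1+b)$. It has integral 1 and maximum $1/b$, and it decreases with $\mathrm d(\psi,0)$. It also satisfies $P_1=1$ and $P_b*P_{b'}=P_{(b+b')/(1+bb')}$. We seek widths $b_1,\dots,b_L\in(0,1]$ such that
$$W(\psi):=\sum_{l=1}^LP_{b_l}(\psi-\psi_l)\le\frac N3\qquad\text{for all }\psi.\tag{4}$$

**Lemma 6.** *In the setting of Theorem 1, suppose that the $\psi_l$ are distinct and are not multiples of $1/N$, and that (4) holds. If $\mathrm d(\bar\psi_n,\psi_l)\ge3b_l/\pi$ for all $l$, then*
$$p_n\le\frac{2.74}{N}\sum_{l=1}^L\frac{b_l}{\sin^2\pi(\bar\psi_n-\psi_l)}.$$

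*Proof:* Put $\lambda_l=e^{-j2\pi\psi_l}$. The $k$th entry of $\mathbf U\mathbf a(\psi_l)$ is $(1-\lambda_l^N)/(N(1-\lambda_lz_k))$, and $\lambda_l^N\ne1$. Hence the sampling map $\mathbf r\mapsto N^{-1/2}(\mathbf r(z_k))_k$ identifies
$$\mathcal R=\operatorname{span}\{\mathbf v_l/(1-\lambda_lz)\}$$
with the range of $\mathbf E$. We give $\mathcal R$ the norm induced by this map.

*Step 1: scalar notches.* Let $c_l(\psi)=b_l\cot\pi(\psi-\psi_l)$ and $\delta_l=c_l(\bar\psi_n)$. The distance assumption gives $|\delta_l|\le1/3$. Define
$$f_l(z)=\frac{1}{1+b_l-j\delta_l}\cdot\frac{1-\lambda_lz}{1-w_lz},\qquad w_l=\lambda_l\,\frac{1-b_l-j\delta_l}{1+b_l-j\delta_l}.$$
Then $|w_l|<1$. For $z=e^{j2\pi\psi}$,
$$\frac1{f_l(z)}=1-j\delta_l+b_l\frac{1+\lambda_lz}{1-\lambda_lz}=1+j\big(c_l(\psi)-\delta_l\big).$$
Thus $|f_l|\le1$ on the circle and $f_l(z_n)=1$.

The $w_l$ are distinct. Indeed, if $w_i=w_l$, then $|f_i/f_l|$ is proportional to $|\sin\pi(\psi-\psi_i)/\sin\pi(\psi-\psi_l)|$. This ratio is stationary at $\bar\psi_n$, where both $|f_i|$ and $|f_l|$ are maximal. Hence $\cot\pi(\bar\psi_n-\psi_i)=\cot\pi(\bar\psi_n-\psi_l)$, which forces $i=l$.

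Since $1-|w_l|^2=4b_l/|1+b_l-j\delta_l|^2$, we have
$$\frac{1-|w_l|^2}{|1-w_lz|^2}=\frac{b_l\,|f_l(z)|^2}{\sin^2\pi(\psi-\psi_l)}=P_{b_l}(\psi-\psi_l)\,\frac{1+c_l(\psi)^2}{1+(c_l(\psi)-\delta_l)^2}.\tag{5}$$
The function $\ln(1+c^2)$ is 1-Lipschitz, so the last fraction is at most $e^{1/3}$. By (4), $\tau\le\theta N$ with $\theta=e^{1/3}/3$. For this value, $(1+\theta)/(1-\theta)<2.74$.

*Step 2: moving the poles.* We replace $\lambda_l$ by $w_l$ for $l=1,\dots,L$ in turn, starting from $\mathcal R$. Suppose that the current space has dimension $L$ and is spanned by $\mathbf u_i/(1-\mu_iz)$, where $\mu_i=w_i$ for $i<l$ and $\mu_i=\lambda_i$ for $i\ge l$. Let $\mathbf\Pi_l$ be the orthogonal projection onto $\mathbf u_l\neq\mathbf 0$, and multiply the space by
$$\mathbf F_l(z)=\mathbf I-\mathbf\Pi_l+f_l(z)\mathbf\Pi_l.$$
The $l$th generator becomes a nonzero multiple of $\mathbf u_l/(1-w_lz)$. For $i\ne l$, we have $\mu_i\ne w_l$, so partial fractions turn the $i$th generator into $\mathbf u_i'/(1-\mu_iz)$ plus a multiple of $\mathbf u_l/(1-w_lz)$. The dimension is preserved because $\det\mathbf F_l=f_l\not\equiv0$.

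Consequently, $\mathbf F=\mathbf F_L\cdots\mathbf F_1$ maps $\mathcal R$ onto a space $\mathcal Y$ as in Lemma 5. Moreover, $\mathbf F(z)$ is a contraction on the circle and $\mathbf F(z_n)=\mathbf I$.

*Step 3: the weight of beam $n$.* By Lemma 5(ii) and the contraction property, multiplication by $\mathbf F$ has squared operator norm at most 2.74 from $\mathcal R$ to $\mathcal Y$. Evaluation at $z_n$ on $\mathcal R$ equals this multiplication followed by evaluation at $z_n$ on $\mathcal Y$. The squared Frobenius norms of these two evaluation maps are $Np_n$ and, by Lemma 5(i), $\tau(z_n)$. Hence $Np_n\le2.74\,\tau(z_n)$, and (5) at $z=z_n$ gives the claim. ∎

The next lemma chooses the widths by a stopping-time argument of Calderón–Zygmund type.

**Lemma 7.** *If $N>3L$, there are widths satisfying (4) such that, for every $\gamma>0$, the union of the arcs $J_l=\{\psi:\mathrm d(\psi,\psi_l)\le\gamma b_l/\pi\}$ has measure at most*
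$$\frac{12L}{\pi N}(\gamma+1+\pi).$$

*Proof:* Call the closed arc $\{\psi:|\tan\pi(\psi-\psi_l)|\le b\}$ the *shadow* of path $l$ at width $b$. Its half-length is at most $b/\pi$. Differentiation shows that $\partial_bP_b(\psi-\psi_l)\ge0$ outside the shadow.

Initially, all paths are active with common width $h=1$, and the sum in (4) equals $L<N/3$. Decrease $h$ until the sum first reaches $N/3$ at some point $\xi_l$ in the shadow of an active path $l$. Freeze this path at $b_l=h$, and continue from the same $h$ with the remaining active paths. Every path is frozen at a positive width, since $P_h(0)=1/h$.

The sum never exceeds $N/3$. On the active shadows, this is ensured by the stopping rule. These shadows only shrink, and once a point lies outside all of them, the sum at that point can only decrease. Hence (4) holds for the final widths.

When path $l$ is frozen, path $i$ has width $\beta=\max(b_i,b_l)$. The number $\beta'=(b_i+b_l)/(1+b_ib_l)$ lies in $[\beta,2\beta]$, and $bP_b$ is nondecreasing in $b$. Thus $P_\beta\le2P_{\beta'}=2P_{b_l}*P_{b_i}$. Summing over $i$ at the point $\xi_l$ gives
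$$(P_{b_l}*W)(\xi_l)\ge N/6.\tag{6}$$

Let $W^*(\psi)$ be the supremum of the averages of $W$ over arcs containing $\psi$. Fix $\psi\in J_l$, and put $d=\mathrm d(\psi,\xi_l)\le(\gamma+1)b_l/\pi$. For $0<t<1/b_l$, the set $A_t=\{\phi:P_{b_l}(\xi_l-\phi)>t\}$ is an arc centered at $\xi_l$, possibly the whole circle. It lies in an arc that contains $\psi$ and has length at most $|A_t|+d$. Therefore,
$$(P_{b_l}*W)(\xi_l)=\int_0^{1/b_l}\!\!\int_{A_t}W(\phi)\,d\phi\,dt\le W^*(\psi)\Big(1+\frac d{b_l}\Big).$$
By (6), $W^*\ge\pi N/(6(\gamma+1+\pi))$ on every $J_l$.

Finally, the Hardy–Littlewood maximal inequality on the circle states that $\{W^*\ge t\}$ has measure at most $2t^{-1}\int W=2L/t$. The constant is 2 because any finite family of arcs has a subfamily with the same union that covers no point more than twice. This proves the lemma. ∎

We now prove Theorem 1. Let $s\ge30L$. We may assume that $N>s$, since otherwise $T(s)=0$. Linear independence persists under small changes of the directions, and $T(s)$ varies continuously. We may therefore also assume that the $\psi_l$ are distinct and are not multiples of $1/N$.

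Take the widths from Lemma 7, and set
$$\gamma=\frac{\pi(s-18L)}{12L}\ge\pi.$$
Let $\mathcal B$ contain the beams within distance $\gamma b_l/\pi+1/(2N)$ of some $\psi_l$. Associate with each beam the cell of length $1/N$ centered at it. The cells of $\mathcal B$ lie in the union of the arcs $J_l$, each extended by $1/N$ at both ends. Hence
$$|\mathcal B|\le\frac{12L}{\pi}(\gamma+1+\pi)+2L\le\frac{12L\gamma}{\pi}+18L=s.$$

If $\mathcal B$ contains all beams, there is nothing more to prove. Otherwise, Lemma 6 applies to each $n\notin\mathcal B$, and the cell of such a beam avoids every $J_l$. Since $1/\sin^2\pi x$ is convex on $(0,1)$,
$$\frac1N\sum_{n\notin\mathcal B}\frac{b_l}{\sin^2\pi(\bar\psi_n-\psi_l)}\le2\int_{\gamma b_l/\pi}^{1/2}\frac{b_l\,dx}{\sin^2\pi x}=\frac{2b_l}{\pi}\cot(\gamma b_l)\le\frac2{\pi\gamma}.$$
Summing over $l$, we obtain
$$T(s)\le\frac{2.74\cdot2L}{\pi\gamma}=\frac{2.74\cdot24}{\pi^2}\cdot\frac{L^2}{s-18L}\le\frac{7L^2}{s-18L}.$$
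This is the first bound in (2), and it implies the second for $s\ge30L$. For $s<30L$, the second follows from $T(s)\le L$. ∎

## Appendix B: Proof of the Converse in Theorem 3

We place the paths on a small ring. Every channel then satisfies a discrete Helmholtz equation, which limits both the rank and the weights of the beams.

The claim is trivial for $L\le2$, so assume that $N\ge L\ge3$. Let $\sigma(\psi)=4\sin^2\pi\psi$, and choose any $L$ distinct directions on the curve
$$\sigma(\psi)+\sigma(\phi)=N^{-2}.$$
Both coordinates are within $1/(4N)$ of zero. Let $\mathcal X$ be the span of the corresponding steering vectors, viewed as functions on $\{0,\dots,N-1\}^2$.

Index the beams by $n=(n_1,n_2)$ with $-N/2<n_1,n_2\le N/2$, and put
$$r(n)=\max(|n_1|,|n_2|),\qquad \mathbf e_n=\mathbf a(n_1/N)\otimes\mathbf a(n_2/N).$$
Define the Hermitian matrix $\mathbf\Omega$ by letting $(\mathbf\Omega\mathbf h)(m)$ equal $(4-N^{-2})\mathbf h(m)$ minus the sum of $\mathbf h$ over the four cyclic neighbors of $m$. Its eigenvectors are the $\mathbf e_n$, with eigenvalues
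$$\omega_n=\sigma(n_1/N)+\sigma(n_2/N)-N^{-2}.$$
We have $\omega_0\ne0$, and $\omega_n\ge15r(n)^2/N^2$ for $n\ne0$.

For $\mathbf h\in\mathcal X$, the choice of directions makes $\mathbf\Omega\mathbf h$ vanish at all interior antennas. Thus $\mathbf\Omega\mathbf h$ is supported on the boundary of the array, and
$$\omega_n\,\mathbf e_n^H\mathbf h=\mathbf e_n^H\mathbf\Omega\mathbf h.\tag{7}$$

*Step 1: rank of the central beams.* Split the boundary into four disjoint sides. If $r(n)\le k$, the restriction of $\mathbf e_n$ to each side is a multiple of one of at most $2k+1$ fixed exponentials. By (7), the rows of $\mathbf E$ with $r(n)\le k$ therefore have rank at most $8k+4$.

*Step 2: weights of the other beams.* Fix $n$ with $r=r(n)\ge1$, and let $k_0=\lfloor r/2\rfloor\le N/4$. Define
$$\kappa(t)=\frac1Z\sum_{|k|\le k_0}e^{j2\pi k(t+1/2)/N},\qquad Z=\sum_{|k|\le k_0}\cos\frac{\pi k}{N}\ge\frac{2k_0+1}{\sqrt2}.$$
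Then $\kappa(0)=\kappa(N-1)=1$, and the mean of $|\kappa|^2$ over $0\le t<N$ is $(2k_0+1)/Z^2\le2/r$.

Let $\mathbf u$ be the entrywise product of $\mathbf e_n$ with $\kappa(m_1)+\kappa(m_2)-\kappa(m_1)\kappa(m_2)$. It agrees with $\mathbf e_n$ on the boundary, and
$$\|\mathbf u\|_2\le2\sqrt{2/r}+2/r\le5/\sqrt r.$$
Moreover, $\mathbf u$ is a combination of vectors $\mathbf e_{n'}$ with $r(n')\le3r/2$. For these, $|\omega_{n'}|\le18\pi^2r^2/N^2\le12\omega_n$. By (7), every $\mathbf h\in\mathcal X$ satisfies
$$|\mathbf e_n^H\mathbf h|=\frac{|\mathbf u^H\mathbf\Omega\mathbf h|}{\omega_n}\le12\|\mathbf u\|_2\|\mathbf h\|_2\le\frac{60}{\sqrt r}\|\mathbf h\|_2.$$
Since $p_n$ is the maximum of $|\mathbf e_n^H\mathbf h|^2$ over unit vectors in $\mathcal X$, we obtain $p_n\le3600/r(n)$.

*Step 3: the determinant.* Let $\mathcal D$ be a set of $L$ beams with $\det\mathbf E_{\mathcal D}\ne0$, ordered by nondecreasing $r(n)$. By Step 1, its $i$th beam satisfies $i\le8r(n)+4$. If $r(n)\ge1$, then $r(n)\ge i/12$, and Step 2 gives $p_n\le43200/i$. If $r(n)=0$, the same bound follows from $p_n\le1$.

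Hadamard's inequality now gives $|\det\mathbf E_{\mathcal D}|^2\le43200^L/L!$. By the Cauchy–Binet formula, every set $\mathcal B$ of at most $S$ beams satisfies
$$\det\mathbf G_{\mathcal B}\le\binom SL\frac{43200^L}{L!}\le\Big(\frac{43200\,e^2S}{L^2}\Big)^L.$$
Since $2+\ln43200<13$, the claim follows. ∎

## References

[1] X. Gao, L. Dai, S. Han, C.-L. I, and X. Wang, "Reliable beamspace channel estimation for millimeter-wave massive MIMO systems with lens antenna array," arXiv:1707.07624, 2017.

[2] J. Brady, N. Behdad, and A. Sayeed, "Beamspace MIMO for millimeter-wave communications: System architecture, modeling, analysis, and measurements," *IEEE Trans. Antennas Propag.*, vol. 61, no. 7, 2013.

[3] A. Sayeed and J. Brady, "Beamspace MIMO for high-dimensional multiuser communication at millimeter-wave frequencies," in *Proc. IEEE GLOBECOM*, 2013.

[4] P. Amadori and C. Masouros, "Low RF-complexity millimeter-wave beamspace-MIMO systems by beam selection," *IEEE Trans. Commun.*, vol. 63, no. 6, 2015.

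[5] X. Gao, L. Dai, Z. Chen, Z. Wang, and Z. Zhang, "Near-optimal beam selection for beamspace mmWave massive MIMO systems," *IEEE Commun. Lett.*, vol. 20, no. 5, 2016.

[6] Y. Zeng and R. Zhang, "Millimeter wave MIMO with lens antenna array: A new path division multiplexing paradigm," *IEEE Trans. Commun.*, vol. 64, no. 4, 2016.

[7] C. Cebeci, O. Delafrooz Noroozi, and U. Madhow, "Beamspace dimensionality reduction for massive MU-MIMO: The geometry of linear scaling," arXiv:2512.06234, 2025.

[8] T. Xie, L. Dai, D. W. K. Ng, and C.-B. Chae, "On the power leakage problem in millimeter-wave massive MIMO with lens antenna arrays," arXiv:2008.10232.

[9] A. Gorokhov, D. Gore, and A. Paulraj, "Receive antenna selection for MIMO flat-fading channels: Theory and algorithms," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.

[10] Y. H. Ezzeldin, A. Sengupta, and C. Fragouli, "A note on antenna selection in Gaussian MIMO channels: Capacity guarantees and bounds," arXiv:1601.05784, 2016.

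[11] T. Erdélyi, "Inequalities for exponential sums," arXiv:1602.02315, 2016.

[12] R. Zhang, "Optimal extrapolation bounds for sparse Fourier sums," arXiv:2607.10501, 2026.

[13] D. Cai, X. Chen, X. Shao, and Y. Wang, "Learning Fourier-sparse signals and multiband signals," arXiv:2609.02977, 2026.

[14] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.

[15] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, "Determinantal processes and independence," *Probab. Surveys*, vol. 3, 2006.

[16] A. Nikolov, M. Singh, and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," in *Proc. ACM-SIAM SODA*, 2019.

[17] K. M. Dyakonov, "Differentiation in star-invariant subspaces I: Boundedness and compactness," *J. Funct. Anal.*, vol. 192, 2002.

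[18] K. I. Babenko, "On the best approximation of a class of analytic functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 22, 1958.
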